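\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bpi}{\overline{\pi}}
\newcommand{\bE}{\overline{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Law}{Law}

\title{A Short Proof of Second Order Bias for\\ Symmetric Minibatch Splitting Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Paulin, Whalley, Chada and Leimkuhler on SMS-UBU, a kinetic Langevin sampler that visits $N$ minibatches forwards and then backwards. For stepsize $h$ and dimension $d$, their theorem bounds the Wasserstein bias by $\mathcal{O}(h^2d)$ when the Hessian of the potential is Lipschitz, and by $\mathcal{O}(h^2\sqrt d)$ under a stronger tensor condition. We prove a single estimate, of order $(Nh)^2\sqrt d$, which contains every case of that theorem and assumes nothing about third derivatives. The discretization error and the minibatch error are treated together, as one quadrature error along the stationary diffusion. The symmetry of the sweep makes the conditional mean of this error almost divergence-free, so that it can be absorbed by a change of coupling.
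\end{abstract}

\section{INTRODUCTION}

Langevin samplers for large datasets replace the gradient of the log-posterior by a minibatch estimate. When the minibatches are drawn independently, the bias is in general of first order in the stepsize, even if the integrator is of second order. \citet{SMS} showed that second order is recovered when the UBU integrator runs through the minibatches in a palindromic order. Their Theorem~5 is a non-asymptotic Wasserstein bound for this scheme, which they call SMS-UBU.

The proof of that theorem is long. It compares SMS-UBU with full-gradient UBU, and full-gradient UBU with the diffusion, importing error bounds from \citet{SW} and \citet{UBUBU}. A preliminary bound of order $h^{1/2}$ is derived from a variance inequality for sampling without replacement. It is then improved by five-term It\^o--Taylor expansions, for the velocity and for the position, and made uniform in time by interpolation over blocks of sweeps. We know of no other proof. The recent extension by \citet{PJB} to minibatches with different minimizers follows the same chain of lemmas.

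Other work has shown that bias bounds can go beyond the usual analysis of local errors. \citet{PW26a,PW26b} use couplings that are not synchronous to obtain first order bias with independent minibatches. \citet{PedW} obtain first order bias for the unadjusted Langevin algorithm without third derivatives. \citet{CCLZ} analyse deterministic and randomized midpoint methods with full gradients, both overdamped and kinetic, also under bounds on the Hessian alone.

In this article we compare one forward/backward cycle of SMS-UBU directly with the stationary diffusion. We contribute (i) a proof of the theorem of \citet{SMS} from one recursion over cycles, with no intermediate scheme and no imported result on numerical integrators, and (ii) the removal of both third-derivative assumptions, which merges the three cases of the theorem into one. Beyond elementary stochastic calculus, we use three textbook facts: Brenier's theorem, the time reversal of Langevin dynamics, and the Hermite decomposition. Each is stated where it is needed.

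Section~\ref{sec:method} describes the sampler. Section~\ref{sec:theory} states the theorem and outlines the argument, and Section~\ref{sec:conc} concludes. The complete proof is in the supplement.

\section{Methodology}\label{sec:method}
This section recalls the diffusion, its UBU discretization and the symmetric choice of minibatches.

\subsection{Kinetic Langevin dynamics and the UBU splitting}
Let $\pi(dx)\propto e^{-f(x)}dx$ be the target on $\R^d$. For a friction $\gamma>0$ and a standard Brownian motion $W$, the diffusion
\begin{equation}\label{eq:LD}
dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t
\end{equation}
preserves $\bpi=\pi\otimes\mathcal N(0,I_d)$. Let $\mathcal U$ denote the exact solution of \eqref{eq:LD} over time $h/2$ with the force $\nabla f$ deleted, and let $\mathcal B$ denote the kick $v\mapsto v-h\nabla f(x)$. A UBU step applies $\mathcal U$, $\mathcal B$ and $\mathcal U$ in turn \citep{AS,SZ}.

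\subsection{Symmetric minibatch splitting}
Write $f=\sum_{i=1}^Nf_i$, with one term for each minibatch. (The number $N$ is called $N_m$ in \citealp{SMS}.) Algorithm~\ref{alg} gives one cycle of SMS-UBU. The sampler starts from a law $\bpi_0$ on $\R^{2d}$ and repeats this cycle. We write $\tilde\pi_k$ for the law of its position after $k$ steps, where $k$ need not be a multiple of $2N$.

\begin{algorithm}[ht]
\caption{One cycle of SMS-UBU \citep{SMS}}\label{alg}
\begin{algorithmic}
\State Choose a permutation $(i_1,\dots,i_N)$ of $\{1,\dots,N\}$, and put $i_{2N+1-j}=i_j$ for $j\le N$.
\For{$j=1,\dots,2N$}
\State Apply $\mathcal U$, then $v\gets v-hN\nabla f_{i_j}(x)$, then $\mathcal U$.
\EndFor
\end{algorithmic}
\end{algorithm}

The permutation, and also the decomposition of $f$ into minibatches, may be redrawn for every cycle. We require only that these choices are independent of the initial state and the Brownian motion.

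\begin{remark}
Symmetric sweeps were used earlier for Hamiltonian samplers by \citet{CJ} and \citet{Fr}. \citet{ShW} analyse them for optimization with momentum.
\end{remark}

\section{Theory}\label{sec:theory}
We now give the hypotheses, the metric and the error bound. All proofs are in the supplement.

\subsection{Assumptions}
\begin{assumption}\label{ass}
In every decomposition $f=\sum_{i=1}^Nf_i$ used by the sampler, each $f_i$ is $m_i$-strongly convex, has an $(M/N)$-Lipschitz gradient, and is minimized at the same point $x^*$. The convexity constants satisfy $\sum_im_i=m>0$.
\end{assumption}
These are the hypotheses on the potential in Theorem~5 of \citet{SMS}, without those on third derivatives. That statement leaves $m$ and the weights $a,b$ below implicit. We use the values given in Theorem~6 and Proposition~7 of the same paper.

\subsection{Contraction of the numerical method}
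Let $|\cdot|$ be the Euclidean norm, and for $z=(x,v)$ put
\[
|z|_{a,b}^2=|x|^2+2b\langle x,v\rangle+a|v|^2,\qquad a=1/M,\quad b=1/\gamma .
\]
The quadratic Wasserstein distances for these two norms are written $\W_2$ and $\W_{2,a,b}$. Contraction of UBU was first studied by \citet{SZ}. In the norm $|\cdot|_{a,b}$ it is Proposition~C.6 of \citet{UBUBU}, which uses the method of \citet{LPW}. Proposition~\ref{prop:contr} proves it in a few lines with the coordinate $x+v/\gamma$, familiar from \citet{DRD}.

\subsection{Error estimates}
\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, $\gamma\ge\sqrt{8M}$ and $0<h<1/(2\gamma)$. Then for every $k\ge0$,
\begin{equation}\label{eq:main}
\W_2(\tilde\pi_k,\pi)\le\sqrt2\exp\Bigl(-\frac{mNh}{8\gamma}\Bigl\lfloor\frac kN\Bigr\rfloor\Bigr)\W_{2,a,b}(\bpi_0,\bpi)+C\sqrt M\,(Nh)^2\sqrt d,
\end{equation}
where $C$ depends only on $\gamma/\sqrt M$ and $m/M$.
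\end{theorem}

\begin{remark}[Theorem 5 of \citealp{SMS}]
That theorem consists of three bounds. Each has the first term of \eqref{eq:main} with $mh$ in place of $mNh$, which is weaker. The first two have bias terms $C(\gamma,m,M,M_1,N)h^2d$ and $C(\gamma,m,M,M_1^s,N)h^2\sqrt d$, where $M_1$ and $M_1^s$ bound two tensor norms of $\nabla^3f$. Both follow at once from \eqref{eq:main}. The third assumes $h<1/(12\gamma N)$ and has a bias of order $h^2N^{5/2}\sqrt d$, or $h^2N^{5/2}d$ if only $M_1$ is available. Its constant depends on $\tilde\gamma=\gamma/\sqrt N$, $\tilde m=m/N$, $\tilde M=M/N$ and the rescaled third-derivative bound. This also follows, without the extra stepsize restriction, because the last term of \eqref{eq:main} equals
\[
C\bigl(\tilde\gamma/\tilde M^{1/2},\tilde m/\tilde M\bigr)\,\tilde M^{1/2}\,h^2N^{5/2}\sqrt d .
\]
\end{remark}

\begin{remark}[Outline of the proof]
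Take $M=1$, and let the length $T=2Nh$ of a cycle be small. Start the scheme and the diffusion at the same point $Z_0\sim\bpi$, with the same noise. Up to $\mathcal O(T^3\sqrt d)$, they differ after one cycle only by a quadrature error $E_T$ in the velocity (Lemma~\ref{lem:local}). Its centred part is $\mathcal O(T^{5/2}\sqrt d)$, which is harmless because such terms add in mean square. We cancel its conditional mean by shifting the initial velocity. The shift has size $T^2\sqrt d$, but it is almost orthogonal to all gradients (Lemma~\ref{lem:div}), so it moves the \emph{law} $\bpi$ by only $\mathcal O(T^3\sqrt d)$ (Lemma~\ref{lem:transport}). Contraction then gives the bias $T^2\sqrt d$.
\end{remark}

\begin{remark}[Sources of the ideas]
Splitting a local error into a centred part and a smaller remainder is Milstein's mean-square argument \citep{MT}, applied to UBU by \citet{SZ} and to SMS-UBU by \citet{SMS}. Absorbing its conditional mean into a correction of the stationary process is also the idea of \citet{PedW}, who solve a Poisson equation and keep a synchronous coupling. Lemma~\ref{lem:transport} is a quantitative form of the classical linearization of $\W_2$ by a negative Sobolev norm \citep{OV,Pey}. The operator calculus in Lemma~\ref{lem:div} comes from $L^2$ hypocoercivity \citep{DMS}. We claim no priority for Lemma~\ref{lem:transport} or for the full-gradient case $N=1$, where there may be overlap with \citet{CCLZ}.
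\end{remark}

\section{Conclusion}\label{sec:conc}
The second order bias of SMS-UBU follows from contraction and from two vanishing moments of the quadrature rule defined by a palindromic sweep. Neither third derivatives nor randomness of the minibatch order is needed. As in the original theorem, the dependence of the constant on the condition number is not tracked. Since we change the coupling in every cycle, our argument bounds distances between laws. It does not give the pathwise estimate that \citet{SMS} obtain as an intermediate result under their additional smoothness.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Reductions and notation}

We may assume that $\bpi_0$ has a finite second moment. Since $\W_2^2(\cdot,\pi)$ is convex, we may condition on the minibatches and treat them as deterministic. The substitution $(x,v,t)\mapsto(\sqrt Mx,v,\sqrt Mt)$ turns $(M,m,\gamma,h)$ into $(1,m/M,\gamma/\sqrt M,\sqrt Mh)$ and multiplies both sides of \eqref{eq:main} by $\sqrt M$. We therefore take
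\[
M=1,\qquad\gamma^2\ge8,\qquad\gamma h<\tfrac12,\qquad\text{so that}\quad\tfrac12|z|^2\le|z|_{a,b}^2\le\tfrac32|z|^2 .
\]

We may also take each $f_i$ smooth, with bounded derivatives of every order at least two. Indeed, mollify the $f_i$ with a common kernel and subtract linear functions to keep their minimizers at $x^*$. This preserves Assumption~\ref{ass}. As the kernel shrinks, the gradients converge uniformly, so the $k$-th iterate converges in $L^2$. The targets converge in $\W_2$ by dominated convergence, since $f(x)-f(x^*)\ge m|x-x^*|^2/2$ for all of them. The bound \eqref{eq:main} involves no higher derivatives, so it passes to the limit.

We write $\|Y\|=(\E|Y|^2)^{1/2}$, and define $\|Y\|_{a,b}$ likewise. For functions on $\R^{2d}$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_{\bpi}$ are the norm and inner product of $L^2(\bpi)$. Constants $C$, and those implicit in $\lesssim$, depend only on $\gamma$ and $m$.

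Fix a cycle, and put
\[
T=2Nh,\qquad t_j=(j-\tfrac12)h,\qquad g_j=N\nabla f_{i_j},\qquad\alpha_j=Nm_{i_j}\qquad(1\le j\le2N).
\]
Then $\alpha_jI\preceq\nabla g_j\preceq I$, and the $\alpha_j$ sum to $Nm$ over each half of the cycle. For $(X,V)\sim\bpi$, integration by parts gives $m\|X-x^*\|^2\le\E\langle\nabla f(X),X-x^*\rangle=d$. Hence
\begin{equation}\label{eq:mom}
\|V\|=\sqrt d,\qquad\|g_j(X)\|\lesssim\sqrt d,\qquad\|\nabla f(X)\|\lesssim\sqrt d .
\end{equation}
The state after $j$ steps from $z$ is $\Psi_{jh}(z)$, where $\Psi_t(z)=(x_t,v_t)$ is the right-continuous solution of
\[
dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t-h\sum_jg_j(x_t)\,\delta_{t_j}(dt),\qquad\Psi_0(z)=z .
\]

\section{Contraction of the UBU scheme}

Averaging $\nabla g_j$ over a segment gives $g_j(x)-g_j(x')=H_j(x-x')$ with $H_j$ symmetric. So for each Brownian path, the difference $\Psi_t(z)-\Psi_t(z')$ solves a linear system
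\begin{equation}\label{eq:lin}
dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-h\sum_jH_jx_t\,\delta_{t_j}(dt),\qquad\alpha_jI\preceq H_j\preceq I .
\end{equation}

\begin{proposition}\label{prop:contr}
Every solution $z_t=(x_t,v_t)$ of \eqref{eq:lin} satisfies
\[
|z_{jh}|_{a,b}\le e^{-\alpha_jh/(4\gamma)}|z_{(j-1)h}|_{a,b}.
\]
Moreover, $|z_t|\lesssim|z_s|$ for $0\le s\le t\le T$, and $|z_T-z_0|\lesssim T|z_0|$.
\end{proposition}
\begin{proof}
Drop the index $j$. Let $z=(x,v)$ and $z'$ be the states at the start and end of the step. Let $(y,v_-)$ and $(y,v_+)$ be the states just before and after the kick, so that $v_-=e^{-\gamma h/2}v$ and $v_+=v_--hHy$. We have
\[
|z|_{a,b}^2=|x+v/\gamma|^2+(1-\gamma^{-2})|v|^2,
\]
and $x_t+v_t/\gamma$ is constant between kicks. The two half-steps therefore lower the squared norm by
\[
(1-\gamma^{-2})(1-e^{-\gamma h})\bigl(|v|^2+|v_+|^2\bigr)\ge\tfrac78\cdot\tfrac34\,\gamma h\bigl(|v|^2+|v_+|^2\bigr).
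\]
By Young's inequality and $|Hy|^2\le\langle y,Hy\rangle$, the kick changes it by
\[
-\frac{2h}\gamma\langle y,Hy\rangle-h\langle Hy,v_-+v_+\rangle
\le-\frac h\gamma\langle y,Hy\rangle+\frac{\gamma h}4|v_-+v_+|^2
\le-\frac{\alpha h}\gamma|y|^2+\frac{\gamma h}2\bigl(|v|^2+|v_+|^2\bigr).
\]
The total change is at most $-\frac{\alpha h}{\gamma}|y|^2-\frac5{32}\gamma h|v|^2\le-\frac{\alpha h}\gamma\bigl(|y|^2+\frac54|v|^2\bigr)$, since $\gamma^2\ge8\ge8\alpha$. Also $|z|_{a,b}^2\le|y+v_-/\gamma|^2+|v|^2\le2|y|^2+\frac54|v|^2$. Thus $|z'|_{a,b}^2\le(1-\frac{\alpha h}{2\gamma})|z|_{a,b}^2$, which gives the first claim.

Neither whole steps nor motion between kicks increases $|\cdot|_{a,b}$, and $[s,t]$ contains at most two kicks outside its whole steps. Hence $|z_t|\lesssim|z_s|$. Integrating \eqref{eq:lin} over $[0,T]$ gives the last claim.
\end{proof}

\section{Wasserstein bias bounds}

Let $Z_t=(X_t,V_t)$ solve \eqref{eq:LD} with $Z_0\sim\bpi$, driven by the same Brownian motion as $\Psi$. Define the local error, the quadrature error and its conditional mean by
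\begin{gather*}
\Delta_t=(\Delta^x_t,\Delta^v_t)=\Psi_t(Z_0)-Z_t,\\
E_t=\int_0^t\nabla f(X_s)\,ds-h\sum_{t_j\le t}g_j(X_{t_j}),\qquad\bE(z)=\E[E_T\mid Z_0=z].
\end{gather*}
We describe the quadrature rule by the following functions of $x$, in the manner of Peano kernels:
\[
G_t=h\sum_{t_j\le t}g_j-t\nabla f,\qquad A_t=\int_0^t\nabla G_s\,ds .
\]
The matrices $\nabla G_t$ and $A_t$ are symmetric, with operator norms at most $T$ and $T^2$. Each minibatch occurs twice in the cycle, at times whose sum is $T$. Therefore
\begin{equation}\label{eq:sym}
G_T=0,\qquad\int_0^TG_t\,dt=h\sum_j(T-t_j)g_j-\frac{T^2}2\nabla f=0,\qquad A_T=0 .
\end{equation}
This is the only use of the palindromic order. Finally, the chain rule for $G_t(X_t)$ gives
\begin{equation}\label{eq:E}
E_t=\int_0^t\nabla G_s(X_s)V_s\,ds-G_t(X_t).
\end{equation}

\begin{lemma}[Local error]\label{lem:local}\leavevmode
\begin{enumerate}
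\item[(a)] For $t\le T$, we have $\|\Delta_t\|\lesssim T\sqrt d$ and $\|\Delta^x_t\|\lesssim T^2\sqrt d$.
\item[(b)] If $T\le1$, then $\|\Delta_T-(0,E_T)\|\lesssim T^3\sqrt d$.
\item[(c)] If $T\le1$, then $\|\bE\|\le T^2\sqrt d$, $\Lip(\bE)\lesssim T$ and $\|E_T-\bE(Z_0)\|\lesssim T^{5/2}\sqrt d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The process $\Delta$ starts at zero and solves \eqref{eq:lin} with the forcing $dE_t$ added to the velocity:
\begin{equation}\label{eq:Delta}
\Delta^x_t=\int_0^t\Delta^v_s\,ds,\qquad\Delta^v_t=E_t-\gamma\Delta^x_t-h\sum_{t_j\le t}H_j\Delta^x_{t_j}.
\end{equation}
Variation of constants and Proposition~\ref{prop:contr}, applied path by path, give
\[
|\Delta_t|\lesssim\int_0^T|\nabla f(X_s)|\,ds+h\sum_j|g_j(X_{t_j})| .
\]
The first bound follows from \eqref{eq:mom}, and the second by integrating $\Delta^v$.

(b) By \eqref{eq:Delta} and (a),
\begin{equation}\label{eq:boot}
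\|\Delta^v_t-E_t\|\lesssim\|\Delta^x_t\|+T^3\sqrt d\lesssim T^2\sqrt d .
\end{equation}
By \eqref{eq:E} and $\|X_t-X_0\|\le T\sqrt d$, we have $\|E_t+G_t(X_0)\|\le2T^2\sqrt d$. By \eqref{eq:sym}, $\Delta^x_T=\int_0^T(\Delta^v_t+G_t(X_0))\,dt$, so $\|\Delta^x_T\|\lesssim T^3\sqrt d$. The first inequality in \eqref{eq:boot}, at $t=T$, now gives the same bound for $\Delta^v_T-E_T$.

(c) Since $G_T=0$, \eqref{eq:E} gives $\|\bE\|\le\|E_T\|\le T^2\sqrt d$. Let $Z'$ be a second solution of \eqref{eq:LD}, with noise $W'$ and quadrature error $E'$. With suprema over $[0,T]$, Gr\"onwall's inequality gives $\sup|V-V'|\lesssim|Z_0-Z'_0|+\sup|W-W'|$. Hence
\[
|E_T-E'_T|\le2T\sup|X-X'|\lesssim T|Z_0-Z'_0|+T^2\sup|W-W'| .
\]
Taking $W'=W$ and deterministic starting points bounds $\Lip(\bE)$. Taking $Z'_0=Z_0$ and $W'$ independent, Jensen's and Doob's inequalities give $\|E_T-\bE(Z_0)\|\le\|E_T-E'_T\|\lesssim T^2\sqrt{Td}$.
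\end{proof}

The next two lemmas show that shifting the velocity by $\bE$ hardly changes $\bpi$. We use Brenier's theorem in the following form \citep[Theorem~6.2.4 and Section~8.5]{AGS}. For every law $\nu$ on $\R^{2d}$ with finite second moment, there is a $\W_2$-optimal coupling $(Y,Y+p(Y))$ of $\bpi$ and $\nu$ in which $p$ lies in the $L^2(\bpi)$-closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$.

\begin{lemma}[Transport]\label{lem:transport}
Let $\xi:\R^{2d}\to\R^{2d}$ be Lipschitz, and suppose that $|\langle\xi,\nabla\varphi\rangle_{\bpi}|\le\varepsilon\|\nabla\varphi\|$ for all $\varphi\in C_c^\infty$. Then for $Z\sim\bpi$,
\[
\W_2\bigl(\Law(Z+\xi(Z)),\bpi\bigr)\le\varepsilon+\Lip(\xi)\|\xi\| .
\]
\end{lemma}
\begin{proof}
The function $w(\lambda)=\W_2(\Law(Z+\lambda\xi(Z)),\bpi)$ is $\|\xi\|$-Lipschitz, and $w(0)=0$. Fix $\lambda\in(0,1)$. By Brenier's theorem and gluing of couplings, we can write $Z+\lambda\xi(Z)=Y+p(Y)$ with $Y\sim\bpi$, $p$ as above and $\|p\|=w(\lambda)$. Then $\|Z-Y\|\le2\lambda\|\xi\|$, so
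\[
\E\langle p(Y),\xi(Z)\rangle=\langle p,\xi\rangle_{\bpi}+\E\langle p(Y),\xi(Z)-\xi(Y)\rangle\le w(\lambda)\bigl(\varepsilon+2\lambda\Lip(\xi)\|\xi\|\bigr).
\]
For $s>0$, coupling $Z+(\lambda+s)\xi(Z)$ with the same $Y$ gives
\[
w(\lambda+s)^2\le w(\lambda)^2+2s\,\E\langle p(Y),\xi(Z)\rangle+s^2\|\xi\|^2 .
\]
Hence $w'(\lambda)\le\varepsilon+2\lambda\Lip(\xi)\|\xi\|$ wherever $w$ is differentiable. (If $w(\lambda)=0$, then $\lambda$ is a minimum and $w'(\lambda)=0$.) Integrate over $[0,1]$.
\end{proof}

\begin{lemma}[The mean error is almost divergence-free]\label{lem:div}
If $T\le1$, then for all $\varphi\in C_c^\infty(\R^{2d})$,
\[
|\langle\bE,\nabla_v\varphi\rangle_{\bpi}|\lesssim T^3\sqrt d\,\|\nabla\varphi\| .
\]
\end{lemma}
\begin{proof}
\textbf{Time reversal.} The adjoints of $\nabla_x$ and $\nabla_v$ in $L^2(\bpi)$ are $\nabla_x^*q=\langle\nabla f,q\rangle-\operatorname{div}_xq$ and $\nabla_v^*q=\langle v,q\rangle-\operatorname{div}_vq$. The stationary process $Z$ is reversible up to a change of sign of the velocity \citep[Section~2.2]{LRS}. Equivalently, its time reversal is the diffusion with drift $(-v,\nabla f(x)-\gamma v)$ and the same noise coefficient, whose generator is
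\[
\mathcal L=\nabla_x^*\nabla_v-\nabla_v^*\nabla_x-\gamma\nabla_v^*\nabla_v .
\]
Its semigroup $Q_t$ thus satisfies $\E[\psi(Z_0)\mid Z_t]=Q_t\psi(Z_t)$ and is a contraction of $L^2(\bpi)$.

Put $\varphi_t=Q_t\varphi$. This function is smooth with bounded spatial derivatives, which justifies the integrations by parts below, and $\partial_t\varphi_t=\mathcal L\varphi_t$. The noise is additive and the drift is $C$-Lipschitz, so the Jacobian of the stochastic flow at time $t\le1$ is within $Ct$ of the identity in operator norm. Differentiating under the expectation gives $|\nabla\varphi_t-Q_t\nabla\varphi|\lesssim t\,Q_t|\nabla\varphi|$, and so
\begin{equation}\label{eq:comm}
\|\nabla\varphi_t-Q_t\nabla\varphi\|\lesssim T\|\nabla\varphi\|,\qquad\|\nabla\varphi_t\|\lesssim\|\nabla\varphi\|\qquad(t\le T).
\end{equation}

\textbf{Integration by parts in time.} By \eqref{eq:E} and $G_T=0$,
\[
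\langle\bE,\nabla_v\varphi\rangle_{\bpi}=\E\langle E_T,\nabla_v\varphi(Z_0)\rangle=\int_0^T\langle(\nabla G_t)v,Q_t\nabla_v\varphi\rangle_{\bpi}\,dt .
\]
Since $\|(\nabla G_t)v\|\le T\sqrt d$, \eqref{eq:comm} lets us replace $Q_t\nabla_v\varphi$ by $\nabla_v\varphi_t$ at a cost of $CT^3\sqrt d\,\|\nabla\varphi\|$. Define
\[
u_t=\nabla_v^*(A_tv)=\langle v,A_t(x)v\rangle-\operatorname{tr}A_t(x).
\]
By \eqref{eq:sym}, $u_0=u_T=0$. Therefore
\[
\int_0^T\langle(\nabla G_t)v,\nabla_v\varphi_t\rangle_{\bpi}\,dt=\int_0^T\langle\partial_tu_t,\varphi_t\rangle_{\bpi}\,dt=-\int_0^T\langle u_t,\mathcal L\varphi_t\rangle_{\bpi}\,dt,
\]
where
\begin{equation}\label{eq:two}
\langle u_t,\mathcal L\varphi_t\rangle_{\bpi}=\langle u_t,\nabla_x^*\nabla_v\varphi_t\rangle_{\bpi}-\langle\nabla_vu_t,\nabla_x\varphi_t+\gamma\nabla_v\varphi_t\rangle_{\bpi}.
\end{equation}
By \eqref{eq:comm}, it suffices to bound both terms on the right by $CT^2\sqrt d\,\|\nabla\varphi_t\|$. For the second this follows from $\|\nabla_vu_t\|=2\|A_tv\|\le2T^2\sqrt d$.

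\textbf{Projection in the velocity.} Let $\Pi_n$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $n$ in $v$, with coefficients depending on $x$. It commutes with operators acting on $x$ alone, and it satisfies the standard identities $\nabla_v\Pi_n=\Pi_{n-1}\nabla_v$ and $\|\nabla_v\Pi_n\psi\|^2=n\|\Pi_n\psi\|^2$. Since $u_t=\Pi_2u_t$, we have $\|u_t\|\le\sqrt2\,T^2\sqrt d$, and the first term in \eqref{eq:two} equals $\langle u_t,\nabla_x^*q\rangle_{\bpi}$ with
\[
q=\Pi_2\nabla_v\varphi_t=\nabla_v\Pi_3\varphi_t .
\]
The commutation relation $\partial_{x_i}\partial_{x_j}^*=\partial_{x_j}^*\partial_{x_i}+\partial_{ij}f$ and the bound $\nabla^2f\preceq I$ give
\begin{align*}
\|\nabla_x^*q\|^2&=\sum_{i,j}\langle\partial_{x_j}q_i,\partial_{x_i}q_j\rangle_{\bpi}+\langle q,(\nabla^2f)q\rangle_{\bpi}\\
&\le\sum_j\|\nabla_v\Pi_3\partial_{x_j}\varphi_t\|^2+\|q\|^2\le3\|\nabla_x\varphi_t\|^2+\|\nabla_v\varphi_t\|^2 .
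\end{align*}
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proposition}[One cycle]\label{prop:cycle}
Suppose that a cycle takes a law $\mu$ with finite second moment to the law $\mu_+$. Put $w=\W_{2,a,b}(\mu,\bpi)$, $w_+=\W_{2,a,b}(\mu_+,\bpi)$ and $\theta=e^{-mT/(4\gamma)}$. Then
\[
w_+^2\le\theta w^2+C(1-\theta)T^4d .
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:contr}, the map $\Psi_T$ is $\theta$-Lipschitz for $|\cdot|_{a,b}$. If $T>1$, then Lemma~\ref{lem:local}(a) gives $w_+\le\theta w+CT\sqrt d$. By convexity, $w_+^2\le\theta w^2+CT^2d/(1-\theta)$, which suffices because $1-\theta\gtrsim1$.

Let $T\le1$, and put $\hat Z=Z_0-(0,\bE(Z_0))$. Lemma~\ref{lem:transport} with $\xi=-(0,\bE)$, together with Lemmas~\ref{lem:div} and~\ref{lem:local}(c), gives
\begin{equation}\label{eq:shift}
\W_{2,a,b}(\Law(\hat Z),\bpi)\lesssim T^3\sqrt d .
\end{equation}
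We can therefore couple $\zeta\sim\mu$ with $Z_0$ so that $D=\zeta-\hat Z$ satisfies $\|D\|_{a,b}\le w+CT^3\sqrt d$. Take $W$ independent of $(\zeta,Z_0)$. Then $\Psi_T(\zeta)\sim\mu_+$, $Z_T\sim\bpi$, and $\Psi_T(\zeta)-Z_T=D_++R+S$, where
\begin{align*}
D_+&=\Psi_T(\zeta)-\Psi_T(\hat Z),\\
R&=\bigl[\Psi_T(\hat Z)-\Psi_T(Z_0)-(\hat Z-Z_0)\bigr]+\bigl[\Delta_T-(0,E_T)\bigr],\\
S&=\bigl(0,E_T-\bE(Z_0)\bigr).
\end{align*}
Proposition~\ref{prop:contr} and Lemma~\ref{lem:local} give
\[
\|D_+\|_{a,b}\le\theta\|D\|_{a,b},\qquad\|D_+-D\|\lesssim T\|D\|,\qquad\|R\|\lesssim T^3\sqrt d,\qquad\|S\|\lesssim T^{5/2}\sqrt d .
\]
Since $\E[S\mid\zeta,Z_0]=0$, the cross term between $D$ and $S$ vanishes. Hence
\begin{align*}
w_+^2&\le\|D_++R\|_{a,b}^2+2\|D_+-D+R\|_{a,b}\|S\|_{a,b}+\|S\|_{a,b}^2\\
&\le\theta^2w^2+CT^3\sqrt d\,w+CT^5d .
\end{align*}
As $\theta(1-\theta)\gtrsim T$, Young's inequality bounds the middle term by $\theta(1-\theta)w^2+CT^5d$. Finally, $T^5\lesssim(1-\theta)T^4$.
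\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $k=2Nl+r$ with $0\le r<2N$. Let $\mu_l$ be the law of the state after $l$ cycles, and put $w_l=\W_{2,a,b}(\mu_l,\bpi)$. Iterating Proposition~\ref{prop:cycle} gives $w_l\le\theta^{l/2}w_0+CT^2\sqrt d$. Couple $\zeta\sim\mu_l$ optimally with $Z_0$ and run $r$ steps of the next cycle. By Proposition~\ref{prop:contr} and Lemma~\ref{lem:local}(a),
\[
\W_2(\tilde\pi_k,\pi)\le\sqrt2\,\|\Psi_{rh}(\zeta)-\Psi_{rh}(Z_0)\|_{a,b}+\|\Delta^x_{rh}\|\le\sqrt2\,\theta^{(l+\lfloor r/N\rfloor)/2}w_0+CT^2\sqrt d .
\]
Since $l+\lfloor r/N\rfloor\ge\frac12\lfloor k/N\rfloor$, $\theta^{1/4}=e^{-mNh/(8\gamma)}$ and $T=2Nh$, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Theorem~5 of \citet{SMS} assumes a third-derivative bound on $f$, while the proof of their Proposition~12 applies such a bound to each $f_i$. With that extra information, Lemmas~\ref{lem:transport} and~\ref{lem:div} can be skipped. Suppose that $\|N\nabla^3f_i(X)[V,V]\|\le K\sqrt d$ for all $i$, where $(X,V)\sim\bpi$. It\^o's formula for $A_t(X_t)V_t$, which vanishes at $t=0$ and $t=T$, gives
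\[
E_T=-\int_0^T\nabla A_t(X_t)[V_t,V_t]\,dt-\int_0^TA_t(X_t)\,dV_t .
\]
Hence $\|\bE\|\lesssim(1+K)T^3\sqrt d$, which is \eqref{eq:shift} with a constant depending on $K$. The two lemmas give the theorem as stated, with no such condition on the minibatches.
\end{remark}

\end{document}
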